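# Tracking Regret of Composite Objective Mirror Descent: A Proof by One Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

An online method that learns a drifting model needs a guarantee against comparators that also drift. The main theorem of Horn's thesis provides one for Composite Objective Mirror Descent with step sizes $1/\sqrt t$. The earlier proofs I know of add up Bregman divergences with changing weights and then rearrange the sum. I present a self-contained proof in which this sum never appears. Instead, a two-case induction shows that the step size times the excess regret, plus the current divergence, never exceeds the Bregman diameter. The proof loses nothing in the constants and allows any non-increasing step sizes. It also identifies a condition on the initial point that the original statement needs but omits.

## 1 Introduction

Relationships in a social network change while they are being learned, so a sequential estimator should be judged against models that change as well. Horn [1] estimates such networks with Composite Objective Mirror Descent (COMID), a method of Duchi et al. [2]. Theorem 1 of [1] bounds the regret of COMID, with step sizes $\eta_t=1/\sqrt t$, against any comparator sequence of variation $V_T$:

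$$
R_T\le D\left(1+\sqrt{T+1}\right)+4M\sqrt T\,V_T+\frac{G^2}{2\alpha}\left(2\sqrt T-1\right). \tag{1}
$$

My goal is a simpler proof of this bound. The argument has two parts:

- a *chain of three inequalities* for the objective that COMID minimizes in one round,
- and an *invariant* that remains true when the step size is lowered.

In section 2, I fix the setting and define the terms in (1). In section 3, I describe the earlier approaches, give the proof, and apply it to two specific algorithms. Section 4 concludes.

## 2 Composite Losses in the Online Setting

Let $\Theta\subset\mathbb R^n$ be a closed convex set of parameters. In round $t$ the learner holds an estimate $\widehat\theta_t\in\Theta$ and pays $\ell_t(\widehat\theta_t)$, where $\ell_t=f_t+r$. The data fit term $f_t$ and the regularizer $r$ are real-valued and convex on $\Theta$. Write $g_t$ for a subgradient of $f_t$ at $\widehat\theta_t$. For a comparator $\theta_1,\theta_2,\ldots\in\Theta$, the *regret* and the *variation* are

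$$
R_T=\sum_{t=1}^T\left[\ell_t(\widehat\theta_t)-\ell_t(\theta_t)\right],
\qquad
V_T=\sum_{t=1}^T\|\theta_{t+1}-\theta_t\|.
$$

Here $\|\cdot\|$ is any norm, and $\|\cdot\|_*$ denotes its dual. Fix a continuously differentiable function $\psi$ that is $\alpha$-strongly convex on $\Theta$, so that its Bregman divergence satisfies

$$
B(u,v)\triangleq\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle\ \ge\ \frac\alpha2\|u-v\|^2 .
$$

The constants in (1) are finite numbers such that, for all $t$ and all $u,v\in\Theta$,

$$
\|g_t\|_*\le G,\qquad \|\nabla\psi(u)\|_*\le 2M,\qquad B(u,v)\le D. \tag{2}
$$

## 3 Tracking a Time-Varying Comparator

### 3.1 Outline of Approach

Bounds in terms of $V_T$ for general convex losses go back to Zinkevich [3]. Horn, following Raginsky et al. [4], quotes a one-round inequality from [2] and sums it over time. Hall and Willett [5] extend the result to dynamical models, and Hou, Li and Shi [6] treat changing regularizers in the Euclidean case. Orabona [7, section 14.1.1] gives a short analysis for a constant step size, which does not cover (1).

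The simplest argument I know that does yield (1) is Lemma 5.1 of Campolongo and Orabona [8], applied to the losses with $f_t$ linearized. Like the proofs in [1], [5] and [6], it rests on two stages:

1. Choose a subgradient at the new iterate that satisfies the optimality condition, and convert that condition into divergences with the three-point identity.
2. Bound $\sum_t\eta_t^{-1}\left[B(\theta_t,\widehat\theta_t)-B(\theta_t,\widehat\theta_{t+1})\right]$. This sum does not telescope, so one shifts the index, inserts cross terms, bounds the divergences that multiply the increments of $1/\eta_t$, and telescopes those increments.

I remove the second stage by multiplying the accumulated regret by the current step size. Let $S$ be the regret in excess of the allowances for gradients and comparator motion, and consider the inequality

$$
\eta S+B\le D .
$$

If $S\le0$, it holds automatically. If $S>0$, lowering $\eta$ only helps. A change of step size therefore creates no error term.

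Maintaining an inequality that survives a decrease in the learning rate is a known technique for exponential weights. Chernov and Zhdanov [9, section 3] do so using Jensen's inequality, and the inequality above is a Bregman counterpart of theirs. Bansal and Gupta [10] survey potential-function proofs for mirror descent more generally. I have not seen this invariant used to prove (1).

For the first stage I use the classical three-point property of Chen and Teboulle [11] and Tseng [12]. I prove it below in one display by comparing function values.

### 3.2 Composite Objective Mirror Descent

COMID linearizes $f_t$, leaves $r$ intact, and penalizes distance from the current estimate. Its objective in round $t$ is

$$
F_t(\theta)=\eta_t\left[f_t(\widehat\theta_t)+\langle g_t,\theta-\widehat\theta_t\rangle+r(\theta)\right]+B(\theta,\widehat\theta_t).
$$

This is the objective in update (6) of [1], up to an additive constant. As in [1], the minimum is assumed to be attained.

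> **Algorithm 1** COMID [2]
>
> **Parameters:** step sizes $\eta_1\ge\eta_2\ge\cdots>0$ and an initial point $\widehat\theta_1\in\Theta$
>
> **for** $t=1,2,\ldots$ **do**
>
> &emsp;Pay $\ell_t(\widehat\theta_t)$ and compute $g_t$
>
> &emsp;Set $\widehat\theta_{t+1}=\arg\min_{\theta\in\Theta}F_t(\theta)$
>
> **end for**

### 3.3 Regret Bounds

**Lemma 1 (Margin of the minimizer, after [11], [12])** *For every $u\in\Theta$,*

$$
F_t(\widehat\theta_{t+1})\le F_t(u)-B(u,\widehat\theta_{t+1}).
$$

**Proof:** Put $y=\widehat\theta_{t+1}$ and $H=F_t-B(\cdot,y)$, so the claim is $H(y)\le H(u)$. The two copies of $\psi$ in $H$ cancel, leaving $\eta_t r$ plus an affine function. Hence $H$ is convex. For $0<s\le1$ and $y_s=y+s(u-y)$, convexity of $H$ and then $F_t(y_s)\ge F_t(y)$ give

$$
H(u)-H(y)\ \ge\ \frac{H(y_s)-H(y)}{s}\ \ge\ -\frac{B(y_s,y)}{s}.
$$

The right side tends to $0$ as $s\to0$, because $\psi$ is differentiable at $y$. ■

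Define the *allowance* for round $t$ as

$$
c_t\triangleq\frac{4M}{\eta_t}\|\theta_{t+1}-\theta_t\|+\frac{\eta_tG^2}{2\alpha}.
$$

**Theorem 1 (Regret against any comparator sequence)** *For every initial point, every comparator in $\Theta$ and every $T\ge1$, Algorithm 1 satisfies*

$$
\sum_{t=1}^T\left[f_t(\widehat\theta_t)+r(\widehat\theta_{t+1})-\ell_t(\theta_t)\right]\le\frac D{\eta_T}+\sum_{t=1}^Tc_t. \tag{3}
$$

*In particular, for $\eta_t=1/\sqrt t$,*

$$
R_T\le r(\widehat\theta_1)-r(\widehat\theta_{T+1})+D\sqrt T+4M\sqrt T\,V_T+\frac{G^2}{2\alpha}\left(2\sqrt T-1\right). \tag{4}
$$

*Thus (1) holds if $\widehat\theta_1$ minimizes $r$, and more generally if $r(\widehat\theta_1)\le\inf_\Theta r+D$.*

**Proof:** Let $b_t=B(\theta_t,\widehat\theta_t)\in[0,D]$. In every round,

$$
\begin{aligned}
\eta_t\left[f_t(\widehat\theta_t)+r(\widehat\theta_{t+1})\right]-\frac{\eta_t^2G^2}{2\alpha}
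&\le F_t(\widehat\theta_{t+1})\\
&\le F_t(\theta_t)-B(\theta_t,\widehat\theta_{t+1})\\
&\le \eta_t\ell_t(\theta_t)+b_t-b_{t+1}+4M\|\theta_{t+1}-\theta_t\|.
\end{aligned} \tag{5}
$$

The first line follows from $\frac\alpha2d^2-\eta_tGd\ge-\frac{\eta_t^2G^2}{2\alpha}$ with $d=\|\widehat\theta_{t+1}-\widehat\theta_t\|$. The second is Lemma 1. The third holds because $g_t$ is a subgradient and $B(\cdot,\widehat\theta_{t+1})$ is $4M$-Lipschitz on $\Theta$, its gradient being $\nabla\psi(\cdot)-\nabla\psi(\widehat\theta_{t+1})$.

Let $S_t=\sum_{i=1}^t\left[f_i(\widehat\theta_i)+r(\widehat\theta_{i+1})-\ell_i(\theta_i)-c_i\right]$, with $S_0=0$. I claim that for all $t\ge1$,

$$
\eta_tS_t+b_{t+1}\ \le\ \eta_tS_{t-1}+b_t\ \le\ D. \tag{6}
$$

The left inequality is (5). For the right one there are two cases.

- If $S_{t-1}\le0$, which includes $t=1$, the middle term is at most $b_t\le D$.
- If $S_{t-1}>0$, it is at most $\eta_{t-1}S_{t-1}+b_t$, which is at most $D$ by induction.

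Since $b_{T+1}\ge0$, it follows that $S_T\le D/\eta_T$, which is (3). The left side of (3) equals $R_T-r(\widehat\theta_1)+r(\widehat\theta_{T+1})$. So (4) follows from $1/\eta_t\le\sqrt T$ and $\sum_{t\le T}t^{-1/2}\le1+\int_1^Tx^{-1/2}dx=2\sqrt T-1$. ■

The completed square, the subgradient inequality for $f_t$ and the Lipschitz estimate in (5) are shared with the earlier proofs. What has gone is the weighted sum of divergences, along with its rearrangement and the increments of $1/\eta_t$. The proof also needs no subgradient of $r$, and hence no subdifferential sum rule. The contribution is the argument itself, since the sharper leading term $D/\eta_T$ already appears in [8].

Three points relate Theorem 1 to the statement printed in [1].

*The initial point.* The proof in [1] bounds the left side of (3), and Theorem 1 recovers that conclusion for every initial point. The printed statement replaces $r(\widehat\theta_{t+1})$ by $r(\widehat\theta_t)$ without specifying $\widehat\theta_1$, and this is false for an arbitrary start. For example, take $\Theta=[-1,1]$, $\psi(\theta)=\theta^2/2$, $f_t=0$, $r(\theta)=5|\theta|$, $\widehat\theta_1=1$ and $\theta_t=0$. Then $R_1=5$, while the right side of (1) is $2(1+\sqrt2)<5$. The usual start $\widehat\theta_1=0$ with a norm regularizer satisfies my condition.

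*The constants.* I read $G$ as a bound on subgradients, which is how the proof in [1] uses it. The definition of $M$ is printed with the primal norm. This agrees with (2) in the Euclidean case, but in general the dual norm is required. To see this, keep $\Theta$ and $\psi$ as above, set $r=0$, and use the norm $\varepsilon|\cdot|$. Choose $\sigma_t\in\{-1,1\}$ with $\sigma_t\widehat\theta_t\ge0$, and put $f_t(\theta)=\sigma_t\theta$ and $\theta_t=-\sigma_t$. Then $R_T\ge T$, $D=2$ and $G^2/\alpha=1$. The primal definition would give $MV_T\le\varepsilon^2T$, so (1) would fail for $T=100$ and small $\varepsilon$.

*The comparator sets.* In [1], each $\theta_t$ is drawn from a closed convex set $\Theta_t$ of feasible parameters. Theorem 1 covers this, since it allows every sequence in $\Theta$. The proof also applies if round $t$ minimizes over $\Theta_t$, because Lemma 1 is used only on the segment from $\widehat\theta_{t+1}$ to $\theta_t$.

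### 3.4 Derived Algorithms

#### 3.4.1 Ising Model Selection

For the application in [1], let $\Theta$ be the symmetric matrices in $[-1,1]^{p\times p}$ with the entrywise Euclidean norm. Take $\psi=\|\cdot\|_2^2$, $r=\|\cdot\|_1$ and $\widehat\theta_1=0$. An observation $x\in\{-1,1\}^p$ produces the pseudo-likelihood loss

$$
f_t(\theta)=\sum_{a=1}^p\log\left(1+\exp\Big(-2x_a\big(\theta_{aa}+\textstyle\sum_{b\ne a}\theta_{ab}x_b\big)\Big)\right).
$$

As a function of all $p^2$ entries, $f_t$ has partial derivatives of magnitude at most $2$. One may therefore take $G=2p$, $\alpha=2$, $M=p$ and $D=4p^2$, and (4) gives $R_T\le\sqrt T\,(6p^2+4pV_T)$.

#### 3.4.2 Dynamic Mirror Descent

The same invariant proves the later bound of Hall and Willett [5]. Their method computes the minimizer $y_t$ of $F_t$ and sets $\widehat\theta_{t+1}=\Phi_t(y_t)$, where $\Phi_t:\Theta\to\Theta$ satisfies $B(\Phi_t(u),\Phi_t(v))\le B(u,v)$. They bound subgradients of the whole loss, so suppose that $\|g_t+h_t\|_*\le G_\ell$ for a subgradient $h_t$ of $r$ at $\widehat\theta_t$.

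Only the two ends of (5) change. Since $r(y_t)\ge r(\widehat\theta_t)+\langle h_t,y_t-\widehat\theta_t\rangle$, the first line becomes

$$
\eta_t\ell_t(\widehat\theta_t)-\frac{\eta_t^2G_\ell^2}{2\alpha}\le F_t(y_t).
$$

The last line uses

$$
B(\theta_t,y_t)\ge B(\Phi_t(\theta_t),\widehat\theta_{t+1})\ge b_{t+1}-4M\|\theta_{t+1}-\Phi_t(\theta_t)\|.
$$

Now take $c_t=\frac{4M}{\eta_t}\|\theta_{t+1}-\Phi_t(\theta_t)\|+\frac{\eta_tG_\ell^2}{2\alpha}$ and $S_t=R_t-\sum_{i\le t}c_i$. The induction (6) is unchanged and gives $R_T\le D/\eta_T+\sum_{t\le T}c_t$. When every $\Phi_t$ is the identity, this shows that (1) holds from any initial point once $G$ is replaced by $G_\ell$.

## 4 Conclusions and Future Work

I proved the tracking regret bound for COMID from one chain of inequalities and the invariant $\eta_tS_t+b_{t+1}\le D$. Decreasing step sizes, which force a summation by parts in the earlier proofs, cost only a check on the sign of $S_{t-1}$.

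The invariant uses only the one-round inequality, the monotonicity of the step sizes and the bounds $0\le b_t\le D$. It would be interesting to find a similarly short argument for methods with matrix-valued step sizes, where there is no single number by which to scale the regret.
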